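# Hubs, and the Value of Held-Out Data in Detecting Data-Copying

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model *copies* its training data when it puts at least $\lambda$ times more mass than the data distribution on small balls around training points. Bhattacharjee, Dasgupta and Chaudhuri showed that the resulting *copy rate* can be estimated when the data distribution is regular. They also showed that, for arbitrary distributions, it cannot be estimated from training and generated samples. We ask how much held-out data is needed to dispense with distributional assumptions altogether.

We give matching upper and lower bounds. In a normed space of fixed dimension, with $n$ training points and $\lambda$ above an absolute constant, the smallest sufficient held-out size $m^*$ satisfies $\log(1+n/m^*)\asymp(\log n)/\lambda$. Thus $m^*=n^{1-\Theta(1/\lambda)}$ when $\lambda\ll\log n$: a polynomially small fraction of the data suffices for every distribution and every generator, although most of the relevant balls may then contain no held-out point. Geometry enters through one *hub number* $\kappa$, exponential in the Euclidean dimension. For fixed large $\lambda$, a vanishing held-out fraction suffices if and only if $\kappa=o(n)$.

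## 1 Introduction

Generative models are meant to produce new samples from a data distribution $P$, yet they sometimes return slight variations of their training points [5]. An auditor would like to know what fraction of a model's output is of this kind. Closeness to a training point is not enough to decide, since real data contain near-duplicates, and a faithful model should reproduce them at their natural frequency.

Bhattacharjee, Dasgupta and Chaudhuri [3] resolve this ambiguity by comparing ball masses. A sample from the model $Q$ is a *copy* if it falls in a small ball $B$ around a training point with $Q(B)\ge\lambda P(B)$. The copy rate is the $Q$-mass of all copies. It is hard to estimate because a model that copies many training points gives each a mass of about $1/n$. The auditor must then compare $P(B)$ with $1/(\lambda n)$, which is below the resolution of the data.

Two results are proved in [3]. The copy rate can be estimated if small-ball masses follow a power law uniformly over the support of $P$, so that they can be extrapolated from larger balls. Without any assumption, no detector that sees only training and generated samples is reliable. This leaves open what it takes to audit a model when nothing is known about $P$.

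The natural resource is data withheld from training. Estimating all the relevant ball masses by their empirical frequencies takes on the order of $\lambda n\log n$ held-out points, which is more than the training set itself. We determine how far this can be reduced.

### Detailed Results and Related Work

Let $m$ be the number of held-out points. In any normed space, we show that the largest factor $\lambda$ at which copy rates can be estimated without assumptions is of order
$$\frac{\log(e+n/\kappa)}{\log(1+n/m)},$$
whenever this ratio exceeds a constant. The hub number $\kappa$ is the largest number of balls that can share a point while none contains the center of another. Our bounds match up to constants when either $\kappa$ or $\lambda$ is bounded, and up to powers of $\log\min(\kappa,\lambda)$ in general. The upper bound holds in every separable metric space, and uses $O(n)$ generated samples.

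A first line of related work treats memorization as a testing problem. The three-sample test of Meehan, Chaudhuri and Dasgupta [11] uses held-out data to ask whether generated points are, overall, too close to the training set. See [10] for recent work on exact tests, and [1] for a per-sample score. These methods do not estimate the copy rate. The closest work to ours is [3], whose definitions and accuracy requirement we adopt. Its model is the case $m=0$ of ours.

A second line of work estimates functionals of a distribution from fewer samples than are needed to learn it. Its tools are polynomial approximation and moment matching [8, 14, 17, 18], and we use both. There the typical saving is a factor $\log n$. Here the saving is polynomial, for a reason specific to copying. The training sample cannot serve as a test sample, since the generator has seen it. It does, however, force an exponential tail on the masses of sparsely populated balls, whichever of them the generator picks. Under such a tail, polynomials of degree about $\lambda$ suffice, regardless of $n$.

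To handle overlapping balls we use the square-root degree approximation of OR [13], a standard overlap bound for nearest-neighbor balls [12, 16], and a variance inequality from [2, 9]. Our moment-matching priors adapt Špalek's dual polynomial for OR [15].

### Paper Outline

Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds. The appendix proves the technical lemmas.

## 2 Preliminaries

### 2.1 Basic Setting

Let $\mathcal X$ be a separable metric space, and let $P$ be a Borel probability measure on it. Balls are closed. The training sample $X_1,\dots,X_n$ is i.i.d. from $P$. A *training ball* is a ball with a designated center $X_i$.

A *generator* is any randomized map from the training sample to a probability measure $Q$. Our guarantees range over all pairs of distribution and generator. A generator may therefore carry knowledge of $P$, as a pretrained model might.

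A *detector* receives the training sample, i.i.d. draws from $Q$, and $m$ held-out points. The held-out points are i.i.d. from $P$ and independent of everything else.

### 2.2 Copy Rates

**Definition 1** (Copy rate [3]). For $\lambda,\gamma>0$, let $\mathcal C_Q(\lambda,\gamma)$ be the union of all training balls $B$ with
$$Q(B)\ge\lambda P(B)\qquad\text{and}\qquad P(B)\le\gamma .$$
The **copy rate** is $\mathrm{cr}_Q(\lambda,\gamma)=Q(\mathcal C_Q(\lambda,\gamma))$.

The copy rate can jump as $\lambda$ or $\gamma$ varies, so some slack in these parameters is allowed, as in [3].

**Definition 2** (Accuracy). Fix $\lambda\ge1$, $\gamma\in(0,1]$ and $\varepsilon\in(0,1/4]$. A detector with output $\widehat{\mathrm{cr}}$ is **$\varepsilon$-accurate** if, for every $P$ and every generator, with probability at least $1-\varepsilon$,
$$\mathrm{cr}_Q\Big((1+\varepsilon)\lambda,\tfrac{\gamma}{1+\varepsilon}\Big)-\varepsilon\ \le\ \widehat{\mathrm{cr}}\ \le\ \mathrm{cr}_Q\Big(\tfrac{\lambda}{1+\varepsilon},(1+\varepsilon)\gamma\Big)+\varepsilon .$$
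We write $m^*$ for the least $m$ at which such a detector exists.

### 2.3 Hub Number

Suppose many training balls share a small region. The mass of that region can then decide the status of all of them at once, and errors do not average out. The following quantity limits this effect.

**Definition 3** (Hub number). The **hub number** $\kappa\in\{1,2,\dots,\infty\}$ of $\mathcal X$ is the supremum of the sizes of finite families of balls that have a common point, and in which no ball contains the center of another.

This is the constant in the weak Besicovitch covering property.

**Example 1** (Normed spaces). In a normed space, $\kappa$ is the supremum of the number of unit vectors with pairwise distances greater than $1$. Indeed, unit balls around such vectors form a family as in Definition 3. Conversely, take a family of at least two balls with common point $0$. For two of its centers with $\|v\|\le\|u\|$,
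$$\|u\|<\|u-v\|\le\|u\|-\|v\|+\|v\|\,\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\| ,$$
so the normalized centers are more than $1$ apart. Hence $\kappa\le3^d$ in dimension $d$, and $\kappa=2^{\Theta(d)}$ for the Euclidean norm.

## 3 Results Overview

### 3.1 Lower-Bounds

**Theorem 1** (Lower bound). *There is an absolute constant $C$ such that the following holds. Let $\mathcal X$ be a normed space of dimension at least one. Let $n,\lambda\ge C$, $m\ge1$ and $\gamma\ge1/n$. If*
$$\lambda\log\Big(1+\frac nm\Big)\ \ge\ C\log\Big(e+\min\Big\{n,\frac{\lambda n}{\kappa}\Big\}\Big),$$
*then no detector is $\varepsilon$-accurate for any $\varepsilon\le1/4$, even if it knows $Q$ exactly.*

### 3.2 Upper-Bounds

Write $\ell=\log(e\min\{\kappa,\lambda\})$.

**Theorem 2** (Upper bound). *For each $\varepsilon$ there is $C=C(\varepsilon)$ such that the following holds in every separable metric space. Let $n\ge2$, $\lambda\ge1$ and $(n+m)\gamma\ge C\log n$. Suppose that either*

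*(a) $m\ge C\lambda n$, or*

*(b) $C\lambda\,\ell^{8}\log(1+n/m)\le\log(e+n/\kappa)$.*

*Then there is an $\varepsilon$-accurate detector that uses at most $Cn$ generated samples.*

The condition on $\gamma$ only asks that a ball of mass $\gamma$ be visible in the data. It holds for any fixed $\gamma$ once $n$ is large.

### 3.3 Regimes of Detection

Solving these inequalities for $m$ gives the following.

**Corollary 1.** *Fix $\varepsilon$ and $\gamma$. Let $\mathcal X$ be a normed space, let $\lambda$ exceed a suitable absolute constant, and let $n$ be large.*

1. *(Fixed dimension) With constants depending only on $\varepsilon$ and the dimension,*
$$\log(1+n/m^*)\asymp\frac{\log n}{\lambda}.$$
*In particular, $m^*=n^{1-\Theta(1/\lambda)}$ if $\lambda=o(\log n)$, and $m^*\asymp\lambda n/\log n$ if $\lambda\gtrsim\log n$.*

2. *(High dimension) If $\kappa\ge\lambda n$, then $m^*\asymp\lambda n$. This covers Euclidean dimensions above a constant multiple of $\log(\lambda n)$.*

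3. *(Fixed $\lambda$) If the space varies with $n$, then $\log(1+n/m^*)\asymp\log(e+n/\kappa)$. So $m^*=o(n)$ if and only if $\kappa=o(n)$.*

**Remark 1** (Aggregate and individual verdicts). When $m\ll n$, a ball of mass $1/(\lambda n)$ almost never contains a held-out point. The detector then estimates the fraction of copies without deciding which outputs are copies. Its evidence comes from the rare balls that receive held-out points.

## 4 Lower Bound Analysis

We draw $P$ from a prior and compare two generators. Both perturb training points. One picks points whose neighborhoods have very little $P$-mass, and the other picks points whose neighborhoods have enough mass to justify the output. Matching moments hide the choice from the held-out sample. Exponential moment bounds allow us to hide it from the training sample too.

**Lemma 1** (Priors). *There is an absolute constant $H\ge4$ with the following property. For every integer $L\ge1$ and every $h>0$ with $HhL\le1/4$, there are probability measures $\pi_0,\pi_1$, with disjoint finite supports in $\{0\}\cup[h,HhL^2]$, such that:*

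1. *their first $L$ moments agree;*
2. *$\pi_1(\{0\})\ge0.999$;*
3. *$\int e^{2y}\,d\pi_b\le2$ and $\int ye^{2y}\,d\pi_b\le Hh$ for $b=0,1$.*

**Lemma 2** (Poisson mixtures). *Let two laws on $[0,U]$ have the same first $L$ moments, where $2eU/L\le1/2$. The corresponding mixtures of Poisson laws are within total variation distance $(2eU/L)^L$.*

### 4.1 Proof of Theorem 1

Set
$$\beta=\frac1{1600^2H},\qquad h=\frac{10}{\beta\lambda},\qquad a=\frac h{400},\qquad L=\Big\lfloor\frac1{1000Hh\max\{1,m/n\}}\Big\rfloor .$$
The hypotheses give $\lambda\min\{1,n/m\}\ge C$. So for large $C$ we have $h\le1$ and $L\ge1$. With $T_0=3200$, put
$$k=\min\Big\{\kappa,\Big\lfloor\frac n{200HT_0h}\Big\rfloor\Big\},\qquad T=\Big\lfloor\frac n{200Hkh}\Big\rfloor .$$
Then $k\ge1$, and
$$T_0\le T\le\max\{2T_0,\lambda n/\kappa\}.\tag{1}$$

**The data distribution.** Choose unit vectors $v_1,\dots,v_k$ at pairwise distances greater than $1$. A *star* consists of a *hub* $o$, the *spokes* $o+v_j$, and the *tips* $o+2v_j$. For $i\ne j$ we have $\|2v_j-v_i\|\ge2\|v_j-v_i\|-1>1$. So the unit ball around a spoke meets its star exactly in that spoke, its tip, and the hub. Place $T$ stars and one extra point far from each other.

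Take $\pi_0,\pi_1$ from Lemma 1 and define the probability measure
$$\nu(dy)=\zeta^{-1}e^{2y}(\pi_0+\pi_1)(dy),\qquad 2\le\zeta\le4 .$$
Define a random finite measure $w$ as follows. Each spoke and each tip has weight $a$. The hubs have i.i.d. weights $y_1,\dots,y_T\sim\nu$. The extra point has weight $n$. Let $W\ge n$ be the total weight, and let $P=w/W$.

The expected total weight of the stars is at most $T(2ka+Hh)\le n/100$. Hence $W\le2n$ with probability at least $0.99$.

**The two generators.** Realize the training sample as the first $n$ arrivals of a Poisson stream with intensity $w$ per unit time. A generator that knows $w$ can simulate the arrival times and the later arrivals, so it may use the whole stream. Given $W\le2n$, with probability at least $0.99$ the $n$-th arrival occurs between times $1/4$ and $2$.

Generator $b\in\{0,1\}$ *selects* a star if its hub has no arrival in $[0,2]$ and its hub weight lies in the support of $\pi_b$. For each arrival in $[0,1/4]$ at a spoke of a selected star, it lists the corresponding tip. It outputs the uniform distribution $Q$ on the list, counting multiplicity. If the list is empty, it outputs a fixed distribution.

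Each star is selected independently with probability $1/\zeta$, and the hub weight of a selected star has law $\pi_b$. The length $R$ of the list therefore satisfies
$$\mathbb ER=\frac{Tka}{4\zeta}\in[\beta n,4\beta n],\qquad\frac{\operatorname{Var}R}{(\mathbb ER)^2}\le\frac1{\mathbb ER}+\frac4T .$$
By Chebyshev's inequality, $|R-\mathbb ER|\le\mathbb ER/2$ with probability at least $0.99$. In that case $\beta n/2\le R\le6\beta n$.

In the next two steps we work on the three likely events just described. Probabilities are computed without conditioning on them.

**Generator 1 copies.** The expected number of listed tips whose hub has nonzero weight is at most $0.001\,\mathbb ER$. By Markov's inequality, outside an event of probability $0.01$, there are at most $0.1\,\mathbb ER\le0.2R$ of them.

For every other listed tip, the unit ball $B$ around its spoke is a training ball with
$$P(B)\le\frac{2a}n\le\frac\gamma2,\qquad\frac{Q(B)}{P(B)}\ge\frac1{12\beta a}\ge2\lambda .$$
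Thus $\mathrm{cr}_Q(2\lambda,\gamma/2)\ge0.8$.

**Generator 0 does not copy.** Let $B$ be centered at $X_i$, contain $s\ge1$ listed tips, and satisfy $Q(B)\ge\lambda P(B)/2$. Then
$$P(B)\le\delta s/n,\qquad\delta:=4/(\beta\lambda)=0.4h .$$
If the only listed tip in $B$ came from $X_i$, then $B$ would contain a hub of mass at least $h/(2n)>\delta/n$. This is impossible. So $B$ contains $u\ge1$ tips listed for other training indices, and $s\le u+1$.

Fix $P$ and $X_i$. The union of all balls centered at $X_i$ with mass at most $\delta(u+1)/n$ has mass at most $\delta(u+1)/n$. Spokes and tips have equal mass. So the probability that this union contains the tips of $u$ other training points is at most
$$\frac{(\delta(u+1))^u}{u!}\le(2e\delta)^u .$$
Balls with the same center are nested. The number of listed tips in $\mathcal C_Q(\lambda/2,1)$ is therefore bounded by a random variable of mean at most
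$$n\sum_{u\ge1}(u+1)(2e\delta)^u\le22\,\delta n .$$
Outside an event of probability $0.01$, this number is at most $2200\,\delta n$. For large $\lambda$ this is at most $0.1\beta n\le0.2R$. Thus $\mathrm{cr}_Q(\lambda/2,1)\le0.2$.

**Indistinguishability.** Reveal the following to a tester:

- the stream on $[0,2]$;
- for each star with a spoke arrival in $[0,1/4]$, whether it is selected;
- an independent Poisson sample of intensity $(16m/n)\,w$.

The first two items determine $Q$. They also determine the training sample, provided it is complete by time $2$. The third item has at least $m$ points with probability at least $0.99$, and then supplies a held-out sample. An accurate detector, thresholded at $1/2$, would thus identify $b$ with error probability at most $0.25+0.05$ under either generator. The two laws of the revealed data would be at total variation distance at least $0.4$.

We now bound this distance. Given the stream, hub weights are independent, and the weight of a hub with no arrival has law $(\pi_0+\pi_1)/2$. Such a star is selected with probability $1/2$ by either generator. So the first two items have the same law under both generators.

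Given these two items, the hub weights are still independent. Their laws depend on $b$ only at stars with no hub arrival and with a spoke arrival in $[0,1/4]$. At those stars, changing $b$ exchanges $\pi_0$ and $\pi_1$. Their expected number is at most $\min\{T,n\}$.

Apply Lemma 2 to the hub counts in the third item, with $U=(16m/n)HhL^2$. Our choice of $L$ gives $2eU/L\le\frac14\min\{1,m/n\}$. The distance is therefore at most
$$\min\{T,n\}\Big(\tfrac14\min\{1,m/n\}\Big)^{L}\le\min\{T,n\}\,\exp\big(-c\lambda\log(1+n/m)\big)$$
for an absolute $c>0$, since $L\gtrsim\lambda\min\{1,n/m\}$. By (1) and the hypothesis, this is below $0.4$ when $C$ is large. This contradiction proves the theorem. ∎

## 5 Upper-Bound Analysis

We sort training balls by their $Q$-mass. Balls of large $Q$-mass can be judged by counting data points. For the others, we approximate the indicator that a generated point is a copy by a polynomial in the unknown masses $P(B)$, and estimate that polynomial without bias. Each estimate is very noisy, but their average over $Q$ is not.

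Fix $\eta=\varepsilon^2/20$. The notation $\lesssim$ hides factors that depend only on $\eta$. The constant $C$ of Theorem 2 is chosen last.

Define
$$s_j=\eta(1+\eta)^j,\qquad j\ge0 .$$
A mass $q\le1$ has *level* $j$ if $s_j\le nq<s_{j+1}$. Only levels with $s_j\le n$ occur. Comparison with an integral gives, for $b>0$ and $s\ge0$,
$$\sum_{j:\,s_j\ge s}s_{j+1}e^{-bs_j}\lesssim b^{-1}e^{-bs/2}.\tag{2}$$
We also use the following consequence of nesting, valid for every probability measure $\mu$:
$$\text{the balls with a given center and }\mu(B)\le u\text{ have a union of }\mu\text{-mass at most }u.\tag{3}$$
Property (3) is what protects us from the generator. A mistake at one center and at level $j$ affects $Q$-mass at most $s_{j+1}/n$, however $Q$ was chosen.

Split the held-out sample in two. The first $\lfloor m/2\rfloor$ points are used for counting. From the rest we use a $\mathrm{Poisson}(m/4)$ number of points, called the *Poisson sample*. For the analysis, suppose that enough points are always available.

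**Proposition 1** (Known $Q$). *Assume the hypotheses of Theorem 2, and that $Q$ is finitely supported and known to the detector. There is an estimator whose expected distance to the interval*
$$\Big[\mathrm{cr}_Q\big((1+\eta)\lambda,\gamma\big),\ \mathrm{cr}_Q\big(\tfrac\lambda{1+\eta},(1+\eta)\gamma\big)\Big]$$
*is at most $12\eta$.*

### 5.1 Supporting Lemmas

The next four lemmas are proved in the appendix.

**Lemma 3** (Balls with one center). *Let $\hat\mu$ be the empirical measure of $N$ i.i.d. points from $\mu$. Fix a center, $u>0$ and $\alpha\in(0,1]$. The probability that some ball $B$ with this center satisfies*

1. *$\mu(B)\le u$ and $\hat\mu(B)\ge(1+\alpha)u$ is at most $e^{-\alpha^2Nu/3}$;*
2. *$\mu(B)\ge u$ and $\hat\mu(B)\le(1-\alpha)u$ is at most $e^{-\alpha^2Nu/2}$;*
3. *$\mu(B)\le u$ and $N\hat\mu(B)\ge k$ is at most $2^{-k}$, provided $k\ge6Nu$.*

**Lemma 4** (Overlap). *Consider training balls with distinct center indices, each containing at most $k$ training points besides its center. At most $\kappa(k+1)$ of them share a point.*

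**Lemma 5** (Soft thresholds). *Let $0<\theta\le A$ and $0<\delta\le1/4$. There is a polynomial of degree $\lesssim\sqrt{A/\theta}\,\log(1/\delta)$ that maps $[0,A]$ into $[0,1]$, is at least $1-\delta$ on $[0,\theta]$, and is at most $\delta$ on $[(1+\eta)\theta,A]$.*

*Moreover, if $\sum_{r\le D}c_ry^r$ is bounded by $1$ in absolute value on $[0,A]$, then $\sum_r|c_r|A^r\le13^D$.*

**Lemma 6** (Variance of overlapping sums [2, 9]). *Let finitely many square-integrable functions $f_x$ each depend on a subset of a finite family of independent variables. Let $q_x\ge0$ be weights. Suppose that, for each variable, the functions depending on it have total weight at most $\Delta$. Then*
$$\operatorname{Var}\Big(\sum_xq_xf_x\Big)\le\Delta\sum_xq_x\operatorname{Var}f_x .$$

### 5.2 Proof of Theorem 2

Let $\hat Q$ be the empirical measure of $N$ generated samples. It is independent of the held-out sample, so it is itself the output of a generator. The detector applies Proposition 1 to $\hat Q$. It remains to compare the copy rates of $Q$ and $\hat Q$.

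Condition on the training sample and on $Q$. Call a training ball *distorted* if $Q(B)$ and $\hat Q(B)$ differ by a factor greater than $(1+\eta)^2$. If the larger of the two masses has level $j$, the smaller is below $s_j/((1+\eta)n)$. By Lemma 3, a given center has such a ball with probability at most $2\exp(-\eta^2Ns_j/(8n))$.

Let $D$ be the union of all distorted balls. By (3), balls below level $0$ contribute mass at most $\eta$, and so
$$\mathbb E\,\hat Q(D)\le\eta+2\sum_js_{j+1}e^{-\eta^2Ns_j/(8n)}\le2\eta .$$
The last step uses (2), with $N$ a large enough multiple of $n$. For all $\lambda_0,\gamma_0>0$,
$$\mathcal C_Q\big((1+\eta)^2\lambda_0,\gamma_0\big)\subseteq\mathcal C_{\hat Q}(\lambda_0,\gamma_0)\cup D,$$
and the same holds with $Q$ and $\hat Q$ exchanged. Copy sets of $Q$ are fixed under the conditioning, so their $Q$-mass and $\hat Q$-mass differ by at most $N^{-1/2}\le\eta$ in expectation.

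Passing from $\hat Q$ to $Q$ therefore costs a factor $(1+\eta)^2$ in $\lambda$, and at most $3\eta$ in expectation at each endpoint. Since $(1+\eta)^3\le1+\varepsilon$, Markov's inequality shows that the requirement of Definition 2 fails with probability at most $18\eta/\varepsilon$.

Finally, either hypothesis of the theorem implies $m\ge C/2$. For (b), this follows from $1+n/m\le(e+n)^{1/C}\le1+(n+2)/C$. So the Poisson sample exceeds the available points with probability at most $e^{-m/12}\le\eta$. The total failure probability is at most $18\eta/\varepsilon+\eta\le\varepsilon$. ∎

The rest of this section proves Proposition 1.

### 5.3 The Estimator

Put
$$n'=n-1+\lfloor m/2\rfloor,\qquad\lambda'=\lambda n/n',\qquad t=m/(4n').$$
Note that $n'\ge(n+m)/4$, $\lambda'\le2\lambda$ and $t\le1$. For a ball $B$ centered at $X_i$, let $\mathrm{cnt}(B)$ be the number of points in $B$ among the other training points and the first $\lfloor m/2\rfloor$ held-out points. Given $X_i$, these $n'$ points are i.i.d. from $P$. Define
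$$y(B)=n'P(B),\qquad\theta_j=\min\{s_j/\lambda',\,n'\gamma\}.$$

**Candidates.** Fix $x$ in the support of $Q$, and a level $j$. For each $i$, take the smallest ball centered at $X_i$ that contains $x$ and has $nQ(B)\ge s_j$. If its $Q$-mass has level $j$, call it a *level-$j$ candidate* for $x$. It is *light* if $y(B)\le\theta_j$, and *heavy* if $y(B)\ge(1+\eta)\theta_j$.

Write $\mathcal C^-=\mathcal C_Q((1+\eta)\lambda,\gamma)$ and $\mathcal C^+=\mathcal C_Q(\lambda/(1+\eta),(1+\eta)\gamma)$. The definitions give two facts.

- **(F1)** If $x\in\mathcal C^-$, and $x$ lies in no training ball with $nQ(B)<s_0$, then $x$ has a light candidate. Indeed, a ball witnessing $x\in\mathcal C^-$ contains the candidate with the same center and level.
- **(F2)** If $x\notin\mathcal C^+$, then all candidates for $x$ are heavy.

**Coarse levels.** Let $s^*=C_1\lambda'\log(e+\lambda')$, with $C_1=C_1(\eta)$ large. Level $j$ is *coarse* if $s_j\ge s^*$, and *fine* otherwise. At a coarse level, *flag* a candidate if $\mathrm{cnt}(B)\le(1+\eta/2)\theta_j$.

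Fix a center and a coarse level. By Lemma 3, with probability at least $1-2e^{-\eta^2\theta_j/32}$, this rule flags every light ball and no heavy ball. This event does not involve $Q$. By (3) and (2), the expected $Q$-mass of points with a wrongly treated coarse candidate is at most
$$2\sum_{j\text{ coarse}}s_{j+1}e^{-\eta^2\theta_j/32}\lesssim\lambda'e^{-\eta^2s^*/(64\lambda')}+ne^{-\eta^2n'\gamma/32}.$$
Choosing $C_1$ and then $C$ large makes the sum at most $\eta$.

If there are no fine levels, we output the $Q$-mass of points with a flagged candidate. Proposition 1 then follows from (F1), (F2) and (3). This covers case (a), where $\lambda'\le4/C$ and hence $s^*<s_0$.

From now on, assume that the fine levels are $0,\dots,J-1$ with $J\ge1$. Then (b) holds, $\lambda'\gtrsim1$ and $J\lesssim\log(e+\lambda')$. At a fine level,
$$s_j/\lambda'\le\min\{C_1\log(e+\lambda'),\,n/\lambda'\}\le C_1\log(e+n)\le n'\gamma,$$
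so $\theta_j=s_j/\lambda'$.

**Fine levels.** Let $k_j=\lceil6\theta_j\rceil+2(j+1)$. *Keep* a level-$j$ candidate if $\mathrm{cnt}(B)\le k_j$, and let $\mathcal K_j(x)$ be the set of kept candidates for $x$. By Lemma 3(3) and (3), the expected $Q$-mass of points with a discarded light candidate is at most $\sum_js_{j+1}2^{-k_j}\le\eta$.

Set
$$M_j=\min\Big\{\kappa(k_j+1),\ \big\lceil2(j+1)^2s_{j+1}/\eta\big\rceil\Big\}.$$
Call $x$ *crowded* if $|\mathcal K_j(x)|>M_j$ at some fine level. By Lemma 4, the first term of the minimum is never exceeded. By (3), $\sum_xQ(x)|\mathcal K_j(x)|\le s_{j+1}$. So Markov's inequality shows that crowded points have $Q$-mass at most $\eta$.

**The polynomial.** With $C_2=C_2(\eta)$ large, let
$$\sigma=C_2\sqrt{\lambda'}\,\ell^4,\qquad Y=(192\sigma)^2 .$$
We have $\lambda'\gtrsim1$, $k_j\lesssim\log(e+\lambda')$ and $s_J\le2s^*$. So we can take $C_2$ large enough that
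$$Y\ge2\max_{j<J}k_j,\qquad2s_Je^{-Y/16}\le\eta .\tag{4}$$

Apply Lemma 5 twice at each fine level:

- let $\varphi_j$ be the polynomial for $(A,\theta,\delta)=(Y,\ \theta_j,\ 1/(4M_j))$;
- let $\psi_j$ be the polynomial for $(A,\theta,\delta)=(M_j,\ 1/4,\ \eta2^{-j-1})$.

For $x$ not crowded, define
$$G_x=\prod_{j<J}\psi_j\Big(\sum_{B\in\mathcal K_j(x)}\varphi_j\big(y(B)\big)\Big).$$
This is a known polynomial in the unknown numbers $y(B)$.

Let $y^*(x)$ be the largest $y(B)$ among the kept candidates for $x$, or $0$ if there are none. Suppose $y^*(x)\le Y$. Then $G_x\in[0,1]$. If all kept candidates are heavy, every inner sum is at most $1/4$. If one is light, its inner sum is at least $3/4$. Hence
$$G_x\ge1-\eta\ \text{ if all kept candidates are heavy},\qquad G_x\le\eta\ \text{ if one is light}.\tag{5}$$

**Unbiased estimation.** Estimate a monomial $y(B_1)\cdots y(B_r)$ by $t^{-r}$ times the number of ordered $r$-tuples of distinct indices in the Poisson sample whose points lie in $B_1\times\dots\times B_r$. This is unbiased, since the $r$-th factorial moment of $\mathrm{Poisson}(m/4)$ is $(tn')^r$. Extending by linearity gives an unbiased estimator $\hat G_x$ of $G_x$.

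Let $\hat F_x=1$ if $x$ is crowded or has a flagged coarse candidate, and let $\hat F_x=1-\hat G_x$ otherwise. The estimator is
$$\widehat{\mathrm{cr}}=\sum_xQ(x)\hat F_x .$$
Let $\mathcal F$ be the $\sigma$-field generated by everything except the Poisson sample, and put $F_x=\mathbb E[\hat F_x\mid\mathcal F]$.

### 5.4 Bounding the Degree and Growth

Since $\log(4M_j)\lesssim j+1$, the degrees of $\varphi_j$ and $\psi_j$ are bounded by positive integers
$$d_j\lesssim(j+1)\sqrt{Y\lambda'/s_j},\qquad e_j\lesssim(j+1)\sqrt{M_j}.$$
So $G_x$ has degree at most $L:=\sum_{j<J}d_je_j$.

**Lemma 7** (Degree). *If $C_2$ is large enough, then $L\le Y/192$.*

*Proof.* We have $L\lesssim\sqrt{Y\lambda'}\,\Sigma$, where $\Sigma=\sum_{j<J}(j+1)^2\sqrt{M_j/s_j}$. By the definition of $M_j$,
$$\frac{M_j}{s_j}\lesssim\min\Big\{(j+1)^2,\ \frac{\kappa(j+1)}{s_j}+\frac\kappa{\lambda'}\Big\}.$$
If $\kappa^2\ge\lambda'$, then $J\lesssim\ell$, and the first bound gives $\Sigma\lesssim\ell^4$.

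If $\kappa^2<\lambda'$, the levels with $s_j\le\kappa^2$ have $j\lesssim\ell$, and again contribute $\lesssim\ell^4$. By the second bound, the other levels contribute at most a constant times
$$\sum_j(j+1)^{5/2}s_j^{-1/4}+J^3(\lambda')^{-1/4}\lesssim1 .$$
None of these constants depends on $C_2$. So for large $C_2$ we get $L\le\sigma\sqrt Y=Y/192$. ∎

For a polynomial $f=\sum_\alpha c_\alpha y^\alpha$ in several variables, define $\|f\|_Y=\sum_\alpha|c_\alpha|Y^{|\alpha|}$. This norm is submultiplicative. By Lemma 5, $\|\varphi_j\|_Y\le13^{d_j}$, so the inner sum at level $j$ has norm at most $M_j13^{d_j}$. By Lemma 5 again, the $j$-th factor of $G_x$ has norm at most $13^{e_j}13^{d_je_j}$. Therefore
$$\|G_x\|_Y\le169^L,\qquad|G_x|\le g_x:=\big(169\max\{1,y^*(x)/Y\}\big)^L.\tag{6}$$

Thus $G_x$ may be large when $y^*(x)>Y$. The next lemma shows that the generator cannot exploit this.

**Lemma 8** (Large masses). $\ \mathbb E\sum_xQ(x)\,g_x^2\,\mathbf 1\{y^*(x)>Y\}\le\eta$.

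*Proof.* For $u\ge1$ we have $169u\le e^{6u}$. So by Lemma 7, $g_x^2\le e^{y^*(x)/16}$ whenever $y^*(x)>Y$.

Let $Y_i$ be the supremum of $y(B)$ over balls centered at $X_i$ with $\mathrm{cnt}(B)\le Y/2$. By (4), every kept candidate centered at $X_i$ has $y(B)\le Y_i$. By Lemma 3(2) with $\alpha=1/2$, $\Pr(Y_i>u)\le e^{-u/8}$ for $u\ge Y$. Integrating gives
$$\mathbb E\big[e^{Y_i/16}\mathbf 1\{Y_i>Y\}\big]\le2e^{-Y/16}.$$
By (3), the points with a fine candidate centered at $X_i$ have $Q$-mass at most $s_J/n$. Summing over $i$ bounds the expectation in the lemma by $2s_Je^{-Y/16}\le\eta$. ∎

### 5.5 Bounding the Bias

Call $x$ *exceptional* if one of the following holds:

1. it lies in a training ball with $nQ(B)<s_0$;
2. it has a wrongly treated coarse candidate;
3. it has a discarded light candidate;
4. it is crowded;
5. $y^*(x)>Y$.

Each of the first four sets has expected $Q$-mass at most $\eta$. For $x$ not exceptional, (F1), (F2) and (5) give
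$$\mathbf 1\{x\in\mathcal C^-\}-\eta\le F_x\le\mathbf 1\{x\in\mathcal C^+\}+\eta .$$
At an exceptional point, these inequalities fail by at most $2$ if $y^*(x)\le Y$, and by at most $2g_x^2$ otherwise. By Lemma 8,
$$\mathbb E\,\mathrm{dist}\Big(\sum_xQ(x)F_x,\ \big[Q(\mathcal C^-),Q(\mathcal C^+)\big]\Big)\le\eta+8\eta+2\eta=11\eta .\tag{7}$$

### 5.6 Bounding the Variance

Condition on $\mathcal F$. The number $V(B)$ of Poisson sample points in $B$ is Poisson with mean $ty(B)$.

A Poisson variable $V$ of mean $\mu$ satisfies $\|V\|_r\le\mu+r$ for integers $r\ge1$. This follows by induction from $\mathbb EV^r=\mu\,\mathbb E(V+1)^{r-1}$. The estimator of a monomial of degree $r\le L$ lies between $0$ and $t^{-r}V(B_1)\cdots V(B_r)$. By Hölder's inequality, its $L_2$ norm is at most
$$\big(y^*(x)+2L/t\big)^r\le\big(2\max\{Y,y^*(x)\}/t\big)^r .$$
Together with (6), this gives
$$\operatorname{Var}(\hat F_x\mid\mathcal F)\le(2/t)^{2L}g_x^2 .\tag{8}$$

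The kept candidates, over all $x$, generate a finite partition of $\mathcal X$. The Poisson counts of its cells are independent, and $\hat F_x$ depends only on cells inside the kept candidates for $x$.

Fix a cell and a fine level $j$. By Lemma 4, at most $\kappa(k_j+1)$ centers have a kept level-$j$ candidate that contains the cell. By (3), each such center supplies level-$j$ candidates to a set of $Q$-mass at most $s_{j+1}/n$. So Lemma 6 applies with
$$\Delta=\frac\kappa n\sum_{j<J}(k_j+1)s_{j+1}\lesssim\frac\kappa n\,Y^3 .$$
Combining Lemma 6, (8), and Lemmas 7 and 8, we obtain
$$\mathbb E\operatorname{Var}(\widehat{\mathrm{cr}}\mid\mathcal F)\le\Delta\,(2/t)^{2L}\big(169^{2L}+\eta\big)\le\frac\kappa n\exp\big(C_3\lambda'\ell^8\log(e/t)\big),\tag{9}$$
where $C_3$ depends only on $\eta$.

If $m\le n$, then $\lambda'\le2\lambda$ and $1/t\le6n/m$. If $m>n$, then $\lambda'\le4\lambda n/m$ and $1/t\le6$. In both cases,
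$$1\lesssim\lambda'\log(e/t)\lesssim\lambda\log(1+n/m).$$
Hypothesis (b) now has two consequences for large $C$. First, the exponent in (9) is at most $\frac12\log(e+n/\kappa)$. Second, $\log(e+n/\kappa)\gtrsim C$, so $n/\kappa$ is as large as we wish. Hence (9) is at most $(\kappa/n)\sqrt{e+n/\kappa}\le\eta^2$.

It follows that $\mathbb E\,|\widehat{\mathrm{cr}}-\sum_xQ(x)F_x|\le\eta$. Together with (7), this proves Proposition 1. ∎

## Final Remarks

Held-out data can replace all distributional assumptions in the detection of data-copying. In fixed dimension, and for $\lambda=o(\log n)$, a vanishing fraction of the data is enough. In dimension well above $\log(\lambda n)$, nothing improves on direct counting by more than a constant factor.

Several gaps remain. We do not identify the constant in the exponent of $n^{1-\Theta(1/\lambda)}$, nor its dependence on $\varepsilon$, and our constants are too large for practical use. The lower bound requires $\lambda$ to exceed an absolute constant. When $\kappa$ and $\lambda$ both grow, the two bounds can differ by powers of $\log\min(\kappa,\lambda)$. Finally, the lower bound uses generators tailored to $P$, and particular training algorithms may be cheaper to audit.

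## Appendix A: Lemmas for the Lower Bound

*Proof of Lemma 1.* Take the $L+2$ nodes $h$, $Hh/2$, and $Hhk^2$ for $1\le k\le L$. The Lagrange weights $\omega(u)=\prod_{v\ne u}v/(v-u)$ satisfy $\sum_u\omega(u)f(u)=f(0)$ for every polynomial $f$ of degree at most $L+1$.

For $1\le k\le L$,
$$\prod_{j\le L,\ j\ne k}\frac{j^2}{|j^2-k^2|}=\frac{2(L!)^2}{(L-k)!\,(L+k)!}=2\prod_{i=1}^k\Big(1-\frac k{L+i}\Big)\le2e^{-k^2/(2L)} .$$
At $u=Hhk^2$, the nodes $h$ and $Hh/2$ contribute factors of absolute value at most $2/(Hk^2)$ and $1/k^2$. Also $2u\le k^2/(2L)$, because $HhL\le1/4$. Thus
$$|\omega(u)|e^{2u}\le\frac4{Hk^4}.$$
At the node $Hh/2$,
$$|\omega(Hh/2)|\le(H/2-1)^{-1}\prod_{j\ge1}\big(1-1/(2j^2)\big)^{-1}=O(1/H).$$
So, with constants independent of $H$, $h$ and $L$,
$$\sum_{u\ne h}|\omega(u)|e^{2u}=O(1/H),\qquad\sum_{u\ne h}u\,|\omega(u)|e^{2u}=O(h).$$
The weights sum to one, so $\omega(h)=1+O(1/H)$. Also $e^{2h}=1+O(1/H)$.

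The signed measure $\delta_0-\sum_u\omega(u)\delta_u$ annihilates polynomials of degree at most $L$. Its positive and negative parts therefore have the same mass, which lies in $[1,1+O(1/H)]$. Normalize them to obtain $\pi_1$ and $\pi_0$ respectively. All claims follow once $H$ is large. ∎

*Proof of Lemma 2.* Expand $e^{-u}u^j/j!=\sum_i(-1)^iu^{i+j}/(i!\,j!)$. Moments of order $r\le L$ cancel, and those of order $r>L$ differ by at most $U^r$. So the $\ell_1$ distance between the mixtures is at most
$$\sum_{r>L}\frac{(2U)^r}{r!}\le\sum_{r>L}\Big(\frac{2eU}L\Big)^r\le\Big(\frac{2eU}L\Big)^L .\qquad∎$$

## Appendix B: Lemmas for the Upper Bound

*Proof of Lemma 3.* For items 1 and 3, apply the binomial Chernoff bounds to the union of all balls of mass at most $u$ with the given center. This union has mass at most $u$. For item 2, apply the lower-tail bound to the smallest ball of mass at least $u$. If any ball has such mass, a smallest one exists because balls are closed. ∎

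*Proof of Lemma 4.* Among the balls sharing a point, select one of largest radius. Remove it, along with the at most $k$ other balls whose centers it contains, and repeat. A later selected center lies outside every earlier selected ball. Later radii are no larger, so no selected ball contains another selected center. Hence at most $\kappa$ balls are selected, and each selection removes at most $k+1$ balls. ∎

*Proof of Lemma 5.* Let $f$ equal $0.8$ on $[0,\sqrt\theta]$, equal $0.2$ beyond $\sqrt{(1+\eta)\theta}$, and be linear in between. The function $\phi\mapsto f(\sqrt A\,|\sin(\phi/2)|)$ is even, $2\pi$-periodic, and Lipschitz with constant $O(\sqrt{A/\theta}/\eta)$.

Jackson's theorem [4] states that a $K$-Lipschitz $2\pi$-periodic function is uniformly within $O(K/D)$ of a trigonometric polynomial of degree $D$. By symmetrization, this polynomial can be taken even when the function is even. So our function is within $0.1$ of a polynomial in $\cos\phi$ of degree $O(\sqrt{A/\theta}/\eta)$.

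Substituting $\cos\phi=1-2y/A$ gives a polynomial $g:[0,A]\to[0,1]$. It is at least $0.7$ on $[0,\theta]$ and at most $0.3$ on $[(1+\eta)\theta,A]$. The polynomial $y\mapsto\Pr(\mathrm{Bin}(r,g(y))>r/2)$, with $r=O(\log(1/\delta))$, then has the required properties by Hoeffding's inequality.

For the second claim, rescale to $A=1$ and expand the polynomial in Chebyshev polynomials as $\sum_{k\le D}a_kT_k(2y-1)$. Orthogonality gives $|a_0|\le1$ and $|a_k|\le2$. The coefficients of $T_k(2y-1)$ alternate in sign, so their absolute values sum to $T_k(3)\le6^k$. The total is at most $1+2\sum_{k=1}^D6^k\le13^D$. ∎

*Proof of Lemma 6.* Write $f_x=\sum_If_{x,I}$ for the orthogonal Hoeffding decomposition [6, 7], indexed by subsets $I$ of the variables. The component $f_{x,I}$ vanishes unless $f_x$ depends on every variable in $I$. So for nonempty $I$, the indices $x$ with $f_{x,I}\ne0$ have total weight at most $\Delta$. By the Cauchy–Schwarz inequality,
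$$\mathbb E\Big(\sum_xq_xf_{x,I}\Big)^2\le\Delta\sum_xq_x\,\mathbb Ef_{x,I}^2 .$$
Summing over nonempty $I$ proves the lemma. ∎
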